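# The Limits of Calibration Transfer in Weak-to-Strong Generalization: Randomized and Deterministic Students

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model trained on a weak model's predictions should inherit the teacher's calibration along with its accuracy. Yao et al. (2025) state that the marginal calibration errors of the two models differ by $O(\sqrt\delta)$, where $\delta$ is their KL disagreement. We show that this bound fails, and we find the best guarantee that can replace it, over all procedures that use no true labels and approximately keep the teacher's log loss. First, with $k\ge3$ classes and a calibrated teacher, the optimal calibration error is $\Theta((k\delta)^{1/4})$. It is attained by sampling labels from the student and reporting their smoothed frequencies, which also gives the optimal excess log loss $\Theta(\sqrt{k\delta})$. Second, randomized predictions are necessary. Deterministic students suffer worst-case calibration error $\Omega(1/k)$ for every $\delta>0$, even when the ground truth is realizable, and this order is tight. Finally, neither obstruction occurs with two classes, where a deterministic student attains the rate $\sqrt\delta$ at a small constant cost in log loss.

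## 1 Introduction

In weak-to-strong generalization (W2SG), a pretrained strong model is fine-tuned on the predictions of a weaker one (Burns et al., 2024). The paradigm is meant for tasks where true labels are unavailable. On such tasks the student cannot be recalibrated on held-out data, so any guarantee about its confidence has to come from the teacher.

Yao et al. (2025) proposed such a guarantee. Let $F_w$ be the teacher, $F_{sw}$ the student, and $\delta$ their expected KL divergence. They bound the difference of the two log losses by $O(\sqrt\delta)$. For the marginal calibration error (MCE), their Theorem 4.2 states that

$$|\mathrm{MCE}(F_{sw})-\mathrm{MCE}(F_w)|\le 2\sqrt{1-e^{-\delta}}. \tag{1}$$

Calibration error is discontinuous in the predictor, and (1) fails even for the exact minimizer of the W2SG objective (Proposition 4.1). One might expect a change of training rule, such as binning the outputs, to restore it. This leads to two questions. *How much of a teacher's calibration can any student inherit? What kind of student is needed?*

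We answer both. Fix a small constant allowance for the student's excess log loss over a calibrated teacher. For small $\delta$, the best MCE that can be guaranteed is as follows, with universal constants.

| | $k=2$ | $k\ge3$ |
|---|---|---|
| Deterministic predictions | $\Theta(\sqrt\delta)$ | $\Theta(1/k)$ |
| Randomized predictions | $\Theta(\sqrt\delta)$ | $\Theta((k\delta)^{1/4})$ |

With three or more classes, no deterministic student has a guarantee that tends to zero with $\delta$. Randomization restores such a guarantee, but it halves the exponent in (1) and introduces a dependence on $k$. The lower bounds allow unlimited teacher-labeled data, unlimited computation, and any head on the student's representation. Both multiclass obstructions have the same cause: calibration constrains each coordinate separately, while the coordinates must sum to one.

## 2 Related Work

**Weak-to-strong generalization.** Charikar et al. (2024), Mulgund and Pabbaraju (2025) and Xu et al. (2026) relate the student's gain to its disagreement with the teacher. Medvedev et al. (2025) limit that gain under squared loss. These results concern risk rather than calibration. Kong et al. (2026) quantify, as we do, over all label distributions under which a reference model is calibrated. They determine when another model's proper loss can be improved without labels.

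**Calibration near a calibrated predictor.** The discontinuity of calibration error is well known (Kakade and Foster, 2008; Błasiok et al., 2023), and Chidambaram et al. (2024) characterize it. Randomly shifted bins (Błasiok et al., 2023) and added noise (Błasiok and Nakkiran, 2024; Chidambaram et al., 2024) are established remedies, and our upper bounds use both ideas.

The closest work is that of Hartline et al. (2025). For binary outcomes, they add noise to a predictor at $\ell_1$ distance $\epsilon$ from calibration and obtain error $O(\sqrt\epsilon)$, which is $O(\delta^{1/4})$ here. Their matching lower bounds concern decision loss, and post-processing that acts online or on single predictions. Gopalan et al. (2026) prove related quadratic barriers for estimating distance to calibration. Our learner knows the joint distribution of its features and the teacher's output. We show that such a learner can beat $\delta^{1/4}$ with two classes and cannot with three.

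**Normalization and randomization.** Gupta and Ramdas (2022) obtain class-wise calibration from labeled data by dropping the requirement that predictions sum to one. Gupta et al. (2020) rule out distribution-free guarantees for injective recalibration maps, and Zhao et al. (2020) show that verifying individual calibration requires randomization. Our deterministic lower bound covers all maps and ordinary marginal calibration. Its proof adapts the linearity test of Blum et al. (1993). The underlying rigidity, that normalized coordinatewise rules on three or more outcomes are affine, is classical in opinion pooling (Aczél and Wagner, 1980; McConway, 1981).

## 3 Preliminaries

### 3.1 Classification and Calibration

Let $X\sim\mathcal P$. A *ground truth* $F$ maps inputs to the probability simplex on $k$ classes, and the one-hot label $Y$ satisfies $\mathbb E[Y\mid X]=F(X)$. We write $F$ for $F(X)$, $u$ for the uniform vector, and $e_i$ for the basis vectors. For random probability vectors, let $d(F,G)=\mathbb E\,\mathrm{KL}(F\|G)$. Logarithms are natural.

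Following Kumar et al. (2019) and Yao et al. (2025), the marginal calibration error of a prediction $G$ is

$$\mathrm{MCE}_F(G)=\sum_{i=1}^k\mathbb E\big|G_i-\mathbb E[Y_i\mid G_i]\big|=\sup_{|\varphi_i|\le1}\sum_{i=1}^k\mathbb E\big[(F_i-G_i)\varphi_i(G_i)\big]. \tag{2}$$

Restricting the supremum to monotone $\varphi_i$ gives a smaller quantity, $\mathrm{MCE}^{\mathrm{mon}}_F(G)$. Up to constants, this is the class-wise version of the cutoff calibration error of Rossellini et al. (2025), which can be estimated from samples.

### 3.2 Weak-to-Strong Calibration Transfer

An *instance* consists of $\mathcal P$, a teacher $W=F_w(X)$ with positive entries, and a strong representation $H=h_s(X)$. A *student* is a probability vector $G=G(H,R)$, where $R$ is fresh randomness independent of $(X,Y)$. It is *deterministic* if it does not use $R$. The student may depend on the instance in any way, but not on $F$.

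The *misfit* of an instance is $\min_G d(W,G)$. It is attained by $F_{sw}=\mathbb E[W\mid H]$, the population W2SG student over the convex class of all heads.

A ground truth is *admissible* if $\mathrm{MCE}_F(W)=0$. Equivalently, $\mathbb E[(F_i-W_i)\varphi(W_i)]=0$ for every $i$ and every bounded $\varphi$. In particular, $F=W$ is admissible. A ground truth is *realizable* if it is a function of $H$.

With suprema over admissible $F$, define a student's worst-case calibration error and regret by

$$\mathrm{Cal}(G)=\sup_F\mathrm{MCE}_F(G),\qquad \mathrm{Reg}(G)=\sup_F\big[d(F,G)-d(F,W)\big].$$

The constant student $\mathbb EW$ is always calibrated, so the question is meaningful only under a constraint on regret. We study

$$\mathcal M^{\mathrm{rand}}_k(\delta,\eta)=\sup_{\text{instances with misfit}\,\le\delta}\ \ \inf_{G:\ \mathrm{Reg}(G)\le\eta}\mathrm{Cal}(G)$$

and its analogue $\mathcal M^{\mathrm{det}}_k$ for deterministic students. Throughout, $\delta>0$, $\eta_0=10^{-6}$, and $c>0$ denotes a universal constant.

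## 4 Universal Results for Calibration Transfer

We first examine the usual student. We then give a corrected student and show that both of its guarantees are optimal.

### 4.1 The Uncorrected Student

**Proposition 4.1** (Proved in Appendix A.2). *For $k\ge2$ and $a,b\in(0,1)$, there is an instance with an admissible, realizable ground truth $F$ such that*

$$d(W,F_{sw})\le a^2k,\qquad \mathrm{MCE}_F(F_{sw})=2b(1-a^2)(1-1/k).$$

Letting $a\to0$ contradicts (1). The proof of (1), in Appendix B.3 of Yao et al. (2025), replaces $\mathbb E[Y_i\mid G_i]$ by $\mathbb E[Y_i\mid X]$. These differ in general.

### 4.2 Upper Bounds

**Theorem 4.2** (Proved in Appendix A.3). *Let $k\ge2$, and let $S$ be a deterministic student with $d(W,S)\le\delta\le1/k$. Set*

$$m=\big\lceil\sqrt{k/\delta}\,\big\rceil,\qquad N\sim\mathrm{Multinomial}(m,S),\qquad G_i=\frac{N_i+1}{m+k}.$$

*For every ground truth $F$, with $\kappa=\mathrm{MCE}_F(W)$,*

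$$\mathrm{MCE}_F(G)\le\kappa+7(k\delta)^{1/4},\qquad d(F,G)\le d(F,W)+6\sqrt{k\delta}+\kappa/2.$$

The correction samples $m$ labels from the trained student and applies Laplace's add-one rule. The output sums to one, and yet the distribution of $G_i$ depends only on $S_i$. This is what lets marginal calibration pass from teacher to student.

**Remark.** The generalization bound of Yao et al. (2025) has constant $(\sqrt2/\gamma)\log(1/\gamma)$, where $\gamma\le1/k$ is a lower bound on all probabilities. Theorem 4.2 needs no such lower bound.

### 4.3 Lower Bounds

**Theorem 4.3** (Proved in Appendix A.4). *For $k\ge2$ and $\delta\le1/k$, there is an instance with misfit at most $\delta$ on which every student has $\mathrm{Reg}(G)\ge\sqrt{k\delta}/160$.*

One could still hope to improve calibration by accepting a larger regret. For $k\ge3$ this does not help. Define a student's *advantage* over the constant prediction by

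$$\mathrm{Adv}(G)=d(W,\mathbb EW)-d(W,G).$$

**Theorem 4.4** (Proved in Appendix A.5). *Let $k\ge3$ and $0<L\le1/10$. There is an instance with misfit at most $L^4/k$ and $d(W,\mathbb EW)\ge1/96$, together with three admissible ground truths $F^0,F^1,F^2$, such that every student satisfies*

$$\max_{j\in\{0,1,2\}}\mathrm{MCE}^{\mathrm{mon}}_{F^j}(G)\ge\frac{L\,(\mathrm{Adv}(G)-18L)}{505}.$$

**Corollary 4.5.** *If $k\ge3$ and $6\sqrt{k\delta}\le\eta\le1/200$, then $\mathcal M^{\mathrm{rand}}_k(\delta,\eta)=\Theta((k\delta)^{1/4})$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, take $L=(k\delta)^{1/4}/7200$. Since $W$ is admissible, $\mathrm{Reg}(G)\le1/200$ implies $d(W,G)\le1/200$. Hence $\mathrm{Adv}(G)\ge1/200\ge36L$. ∎

Thus ***keeping any fixed fraction of the teacher's advantage already costs the full fourth root.*** The three ground truths do not depend on the student.

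**Why a fourth root appears.** In the hard instance, the teacher's mass on one group of classes fluctuates by about $L$. A hidden perturbation of relative size $L^2$ in one coordinate makes this fluctuation calibrated, although the part visible to the student may carry no information about that group. The student must therefore suppress the fluctuation. Its predictions for the other two groups must then sum to a constant, and staying calibrated under this constraint forces it to discard the useful signal.

## 5 Results for Deterministic Students

### 5.1 Three or More Classes

**Theorem 5.1** (Proved in Appendix A.6). *Let $k\ge3$ and $0<\delta\le1$. For each statement below, there is a finite instance with misfit at most $\delta$, and an admissible, realizable ground truth $F^0$, for which the statement holds.*

1. *Every deterministic student with $d(F^0,G)-d(F^0,W)\le\eta_0$ has*
$$\mathrm{MCE}_F(G)\ge\frac1{7200\,k}$$
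*for some admissible, realizable $F$.*

2. *Suppose a randomized training procedure outputs a deterministic student $G$ with $\mathbb E_{\mathrm{train}}[d(F^0,G)-d(F^0,W)]\le\eta_0$. Then some admissible, realizable $F$, fixed independently of the training randomness, satisfies*
$$\mathbb E_{\mathrm{train}}\,\mathrm{MCE}^{\mathrm{mon}}_F(G)\ge\frac{c}{k\log(2/\delta)}.$$

**Theorem 5.2** (Proved in Appendix A.7). *Suppose $\alpha=(k^2\delta)^{1/4}\le1$. Every instance with misfit at most $\delta$ has a deterministic student with $\mathrm{Cal}(G)\le2/k+10\alpha$ and $\mathrm{Reg}(G)\le4\alpha$.*

Together these give $\mathcal M^{\mathrm{det}}_k(\delta,\eta)=\Theta(1/k)$ whenever $k\ge3$, $\delta\le k^{-6}$ and $4\alpha\le\eta\le\eta_0$.

**Lower bound.** To be calibrated under every admissible truth, each coordinate of a deterministic student must usually be a function of the corresponding teacher coordinate. These functions sum to one, so they pass a linearity test. The student also cannot distinguish certain adjacent teacher values, which forces the slope to be zero. Part 2 shows that hiding the training seed cannot restore any polynomial rate, even for monotone tests.

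**Upper bound.** A deterministic student can round $k-1$ coordinates separately and give the remainder to the least likely class. For small $\delta$, ***giving up the calibration of one class is optimal up to a constant factor.***

**Remark.** Under realizability, $Y$ and $W$ are conditionally independent given $H$. A student that samples from the conditional law of $W$ given $H$ then has the same joint law with $Y$ as the teacher. So on the instances and ground truths of Theorem 5.1, randomized predictions achieve zero calibration error and zero regret.

### 5.2 Two Classes

**Theorem 5.3** (Proved in Appendix A.8). *If $\delta\le\eta\le\eta_0$, then $\mathcal M^{\mathrm{rand}}_2(\delta,\eta)\ge\sqrt{\delta/\eta}\,/1800$. If $\delta^{1/4}\le\eta\le\eta_0$, then $\mathcal M^{\mathrm{det}}_2(\delta,\eta)\le15\sqrt{\delta/\eta}$.*

With two classes, the exponent in (1) can therefore be recovered at constant regret. Taking $\eta$ of order $\sqrt\delta$ in the lower bound shows that even here, no procedure achieves both square-root rates of Yao et al. (2025) at once.

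## 6 Conclusion

We determined how much marginal calibration a student can inherit from its teacher. With two classes, binning gives the square-root rate at constant regret. With more classes, deterministic students face a barrier of order $1/k$ however small the disagreement is. Sampling and counting removes that barrier and attains the optimal rates for calibration and log loss simultaneously.

## Limitations

The results are worst-case population statements for a fixed representation, and the constants are not optimized. The multiclass lower bounds use the fact that the teacher is only known to be marginally calibrated. They do not cover teachers known to be calibrated conditionally on their whole prediction vector, or calibration measures with only Lipschitz tests. In Theorem 5.1(1), the ground truth depends on the student. When it must be fixed before the training seed, a factor of $\log(1/\delta)$ remains between our bounds. The binary upper bound in Theorem 5.3 is proved only for $\eta\ge\delta^{1/4}$.

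# Appendix

## A Main Proof

### A.1 Notation and Tools

We use the standard inequalities

$$\tfrac12\|p-q\|_1^2\le\mathrm{KL}(p\|q),\qquad \|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)\le\sum_i\frac{(p_i-q_i)^2}{q_i}.$$

For $k\ge3$, partition the classes into groups $B_1,B_2,B_3$ whose sizes $n_j$ differ by at most one. Then $k/5\le n_j\le k/2$. Write $p[j]=\sum_{i\in B_j}p_i$. When we specify only a group total, or a change to it, it is divided equally among the classes of that group. Students are not required to respect this structure.

**Lemma A.1.** *For ground truths $F,F'$ and functions $|\varphi_i|\le1$,*

$$\sum_i\big|\mathbb E[(F_i-F'_i)\varphi_i(G_i)]\big|\le\mathrm{MCE}_F(G)+\mathrm{MCE}_{F'}(G).$$

*For monotone $\varphi_i$, the same holds with $\mathrm{MCE}^{\mathrm{mon}}$.*

*Proof.* Write $F-F'=(F-G)-(F'-G)$ and apply (2), changing the signs of the $\varphi_i$ as needed. ∎

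**Lemma A.2.** *If $G$ and $G'$ are generated from $X$ and independent randomness, then*

$$\mathrm{MCE}_F(G)\le\mathrm{MCE}_F(G')+4\,\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(G\mid X),\mathrm{Law}(G'\mid X)\big).$$

*Proof.* Given $X$, the function $p\mapsto\sum_i(F_i-p_i)\varphi_i(p_i)$ on the simplex takes values in $[-2,2]$. ∎

**Lemma A.3.** *Suppose $S$ is a deterministic student with $d(W,S)\le\delta$, and $\kappa=\mathrm{MCE}_F(W)$. For every real $m\ge1$,*

$$\mathbb E\sum_iF_i\log\frac{W_i}{\max(S_i,1/m)}\le2m\delta+\frac k{2m}+\frac\kappa2.$$

*Proof.* Fix $X$ and $i$. Let $K=\mathrm{KL}(W\|S)$ and $t=\log(W_i/\max(S_i,1/m))$. Suppose $t>0$, so that $W_i>1/m$.

Every term of $K=\sum_l(W_l\log(W_l/S_l)-W_l+S_l)$ is nonnegative, and $\log(W_i/S_i)\ge t$. Hence

$$K/W_i\ge t-1+e^{-t}\ge\frac{t^2}{2+t},$$

using $e^{-t}\ge(2-t)/(2+t)$. Solving for $t$ and applying AM–GM gives

$$t\le\frac K{W_i}+\sqrt{\frac{2K}{W_i}}\le2mK+\frac1{2mW_i}.$$

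So in all cases $t\le2mK+\varphi(W_i)/2$, where $\varphi(w)=\min(1,1/(mw))$. By (2),

$$\sum_i\mathbb E[F_i\varphi(W_i)]\le\sum_i\mathbb E[W_i\varphi(W_i)]+\kappa\le k/m+\kappa.\qquad∎$$

### A.2 Proof of Proposition 4.1

Let $I$ be a uniform class. Let $J=I$ with probability $a$, and otherwise let $J$ be an independent uniform class. Put $X=(I,J)$, $H=I$, and

$$F=be_I+(1-b)u,\qquad W=\mathbb E[F\mid J]=ab\,e_J+(1-ab)u.$$

Then $F$ is admissible and realizable, and $F_{sw}=a^2b\,e_I+(1-a^2b)u$. By optimality, $d(W,F_{sw})\le d(W,u)\le a^2k$.

The $i$-th coordinate of $F_{sw}$ determines whether $I=i$, and therefore determines $F_i$. Consequently

$$\mathrm{MCE}_F(F_{sw})=\mathbb E\|F-F_{sw}\|_1=2b(1-a^2)(1-1/k).\qquad∎$$

### A.3 Proof of Theorem 4.2

The choice of $m$ gives $k/m\le\sqrt{k\delta}\le1$ and $m\delta\le2\sqrt{k\delta}$.

**Calibration.** As in Hartline et al. (2025), we compare with the same mechanism applied to the teacher. Let $N'\sim\mathrm{Multinomial}(m,W)$ and $G'_i=(N'_i+1)/(m+k)$. Given $X$, the KL divergence between the laws of $N'$ and $N$ is $m\,\mathrm{KL}(W\|S)$. Lemma A.2 and Pinsker's inequality give

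$$\mathrm{MCE}_F(G)\le\mathrm{MCE}_F(G')+\sqrt{8m\delta}.$$

Since $N'_i$ is binomial, $\mathbb E[\varphi_i(G'_i)\mid X]$ is a function of $W_i$ bounded by one. Splitting $F-G'=(F-W)+(W-G')$ in (2) therefore gives

$$\mathrm{MCE}_F(G')\le\kappa+\mathbb E\|W-G'\|_1\le\kappa+\sqrt{k/m}+2k/m.$$

Here we used $\sum_i\sqrt{W_i/m}\le\sqrt{k/m}$ and $\|N'/m-G'\|_1\le2k/m$. Altogether, $\mathrm{MCE}_F(G)\le\kappa+7(k\delta)^{1/4}$.

**Generalization.** The binomial identity

$$\mathbb E\frac1{\mathrm{Bin}(m,s)+1}=\frac{1-(1-s)^{m+1}}{(m+1)s}\le\frac1{\max(1,ms)}$$

and Jensen's inequality imply

$$\mathbb E[-\log G_i\mid X]\le\log(1+k/m)-\log\max(S_i,1/m).$$

By Lemma A.3, the excess loss is at most $3k/(2m)+2m\delta+\kappa/2\le6\sqrt{k\delta}+\kappa/2$. ∎

### A.4 Proof of Theorem 4.3

Let $m=\lceil\sqrt{k/\delta}\rceil\ge k$. Draw a uniform class $I$ and, independently, $N\sim\mathrm{Multinomial}(m-1,u)$. Put $X=(I,N)$, $H=N$, and

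$$F=\frac{e_I+u}2,\qquad W=\frac12\Big(\frac{N+e_I}m+u\Big).$$

By exchangeability, $\mathbb E[e_I\mid N+e_I]=(N+e_I)/m$, so $F$ is admissible. We have $W-F_{sw}=(e_I-u)/(2m)$, and every entry of $F_{sw}$ is at least $1/(2k)$. The misfit is thus at most $k/(2m^2)\le\delta$.

The label is uniform and independent of $H$, so every student has log loss at least $\log k$. The teacher's log loss is $\log k-d(W,u)$. Hence $\mathrm{Reg}(G)\ge d(W,u)$.

Let $Z$ be a centered $\mathrm{Bin}(m,1/k)$ variable. Its variance satisfies $\sigma^2\ge m/(2k)\ge1/2$, and $\mathbb EZ^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt5$. By Pinsker's inequality,

$$d(W,u)\ge\frac12\Big(\frac{k\,\mathbb E|Z|}{2m}\Big)^2\ge\frac k{80m}\ge\frac{\sqrt{k\delta}}{160}.\qquad∎$$

### A.5 Proof of Theorem 4.4

**The first step: the instance.** Write $n=n_1$, $p=1/(2n)$ and $\ell=L/7$. Draw independently

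- $U$ uniform on $[-1,1]$;
- $V$ uniform on $[1/4,1/2]$;
- $I$, equal to $0$ with probability $1/2$ and otherwise uniform on $B_1$.

Put $X=(U,V,I)$ and $H=(U,V)$.

Let $T$ be the increasing map of $[-1,1]$ for which $T(U)$ has density $(1+Lz)/2$. Equating distribution functions gives

$$T(U)-U=L(1-T(U)^2)/2\in[0,L/2].$$

For $i\in B_1$, let $Z_i=T(U)$ if $I=i$, and $Z_i=U$ otherwise. Define the teacher by

$$W_i=\frac{a(Z_i)}n\quad(i\in B_1),\qquad W[2]=V,\qquad W[3]=1-W[1]-V,$$

where

$$a(z)=\frac{1+Lz}{8(1+pLz)}.$$

Since $a'(z)=L(1-p)/(8(1+pLz)^2)$, we have $L/18\le a'\le\ell$ on $[-1,1]$. In particular, $|a-1/8|\le\ell$, $a\ge1/10$ and $W[3]\ge1/3$. Bayes' rule gives

$$W_i=\tfrac14\,\mathbb P(I=i\mid Z_i)\qquad(i\in B_1). \tag{3}$$

Thus $\bar w=\mathbb EW$ is constant within groups and has totals $(1/8,3/8,1/2)$. By Pinsker's inequality, $d(W,\bar w)\ge2\,\mathrm{Var}(V)=1/96$.

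Consider the student $S=F_w(U,V,0)$. It differs from $W$ only in class $I$ and in the total of $B_3$, each by at most $L^2/(14n)$. The misfit is therefore at most

$$(10n+3)\frac{L^4}{196n^2}\le\frac{L^4}k.$$

**The second step: three ground truths.** Take $F^0=W$. Next, take

$$F^1_i=\tfrac14\mathbf 1\{I=i\}\quad(i\in B_1),\qquad F^1[2]=V+W[1]-\tfrac14\mathbf 1\{I\ne0\},\qquad F^1[3]=W[3].$$

This is a probability vector. Admissibility on $B_1$ follows from (3), and on $B_3$ it is immediate. On $B_2$ it holds because $F^1[2]-V$ has mean zero and is independent of $V$.

For the last truth, let $D=a(U)-1/8$. Then $D$ has the sign of $U$, $|D|\le\ell$, and $\mathbb E|D|\ge L/36$. Define

$$g(v)=\big((1/8-\ell)^2-(v-3/8)^2\big)_+,\qquad r=\mathrm{sign}(U)\,g(V+D),\qquad q=\mathbb E[r\mid V].$$

The function $g$ is $1/4$-Lipschitz and at most $1/64$. Hence $|r|\le1/64$, and $|q|\le\ell/4$ because $\mathbb E\,\mathrm{sign}(U)=0$.

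Given $U$, the variable $V+D$ has density $4$ on an interval containing the support of $g$. So for every bounded $\varphi$,

$$\mathbb E[r\,\varphi(V+D)]=4\,\mathbb E[\mathrm{sign}(U)]\int g\varphi=0. \tag{4}$$

In particular, $\mathbb Er=\mathbb Eq=0$.

Obtain $F^2$ from $W$ by adding $(-q,\ q-r,\ r)$ to the three group totals on the event $I=0$. All entries remain positive. On this event, the teacher's coordinates in the three groups are functions of $U$, of $V$, and of $V+D$, respectively. Moreover:

- $\mathbb E[q\mid U]=0$, by independence of $U$ and $V$;
- $\mathbb E[q-r\mid V]=0$, by definition of $q$;
- $\mathbb E[r\mid V+D]=0$, by (4).

Hence $F^2$ is admissible.

**The third step: calibration constraints.** Fix a student and let $\tau=\max_j\mathrm{MCE}^{\mathrm{mon}}_{F^j}(G)$. Note that $I$ is independent of $(U,V,G)$.

Under $F^1$, use the test $\mathrm{sign}(x-1/(8n))$ on each class of $B_1$. This gives

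$$\mathbb E\big|G[1]-1/8\big|\le\sum_{i\in B_1}\mathbb E\big|G_i-1/(8n)\big|\le\tau. \tag{5}$$

For $j=2,3$ and $i\in B_j$, let $\widetilde G_i=\min(G_i,1/n_j)$. Since $W_i\le1/n_j$, the tests $\mathbf 1\{x>1/n_j\}$ under $F^0$ give

$$\sum_{i\in B_2\cup B_3}\mathbb E(G_i-\widetilde G_i)\le\tau. \tag{6}$$

Apply Lemma A.1 to $F^2$ and $F^0$, with the tests $\min(n_jx,1)$ on $B_j$ for $j=2,3$. Since $\mathbb P(I=0)=1/2$,

$$\big|\mathbb E[(q-r)\widetilde G[2]]\big|+\big|\mathbb E[r\,\widetilde G[3]]\big|\le4\tau.$$

By (6), the same sum with $G$ in place of $\widetilde G$ is at most $5\tau$. Since $G[1]+G[2]+G[3]=1$ and $\mathbb Er=0$,

$$\mathbb E[q\,G[2]]=\mathbb E[(q-r)G[2]]-\mathbb E[r\,G[3]]-\mathbb E[r\,(G[1]-1/8)].$$

Together with (5), this yields

$$\big|\mathbb E[q\,G[2]]\big|\le6\tau. \tag{7}$$

**The final step: bounding the advantage.** When $|V-3/8|\le1/8-2\ell$, both $V$ and $V+D$ lie in the support of $g$. Expanding the parabola gives

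$$q=-2(V-3/8)\,\mathbb E|D|-\mathbb E[\mathrm{sign}(U)D^2].$$

The complementary event has probability $16\ell$, and on it $\big|q+2(V-3/8)\mathbb E|D|\big|\le\ell/2$. Therefore

$$\mathbb E\Big|q+2(V-3/8)\,\mathbb E|D|\Big|\le9\ell^2\le L^2/5.$$

Using (7) and $\mathbb E|D|\ge L/36$, we obtain

$$|\mathrm{Cov}(V,G[2])|\le108\,\tau/L+3.6L. \tag{8}$$

The inequality $\log x\le x-1$ gives

$$\mathrm{Adv}(G)=\mathbb E\sum_iW_i\log\frac{G_i}{\bar w_i}\le\mathbb E\sum_i\Big(\frac{W_i}{\bar w_i}-1\Big)G_i.$$

Up to an error of at most $8\ell$, the coefficient $W_i/\bar w_i-1$ equals $0$ on $B_1$, $\frac83(V-3/8)$ on $B_2$, and $-2(V-3/8)$ on $B_3$. Substituting $G[3]=1-G[1]-G[2]$, and then using (5) and (8),

$$\mathrm{Adv}(G)\le8\ell+\tfrac{14}3\mathrm{Cov}(V,G[2])+2\,\mathrm{Cov}(V,G[1])\le505\,\tau/L+18L.\qquad∎$$

**Remark.** Some entries of $F^1$ vanish. Replacing it by $(1-\theta)F^1+\theta W$ preserves admissibility and changes each calibration error by at most $2\theta$. Requiring positive ground truths therefore does not affect Corollary 4.5.

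### A.6 Proof of Theorem 5.1

Both parts use the same construction, with different choices of a distribution $\mu$.

**The first step: the instance.** Let $N$ be the least power of two with $N\ge\max(10^4,\delta^{-1/2})$. Let $\mu$ have finite support $\mathcal Z$, consisting of integer triples $z=(x,y,-x-y)$ with $0\le x,y\le N$. We also write such a point as $(x,y)$. Partition $\mathcal Z$ into *cells*, each a singleton or a pair $\{(x,y),(x+1,y)\}$, and let $C(z)$ be the cell of $z$.

For a triple $z$ with sum zero and all $|z_j|\le2N$, let $w(z)$ have group totals

$$w(z)[j]=\frac13+\frac{z_j}{24N}\ge\frac14.$$

With indices modulo three, define the triple $z^{(j)}$ by

$$z^{(j)}_j=-z_{j+1},\qquad z^{(j)}_{j+1}=z_{j+1},\qquad z^{(j)}_{j+2}=0.$$

An input consists of $z\sim\mu$ and one of five equally likely types, drawn independently. The representation always reveals the type. With $\bar w(C)=\mathbb E_\mu[w(z)\mid z\in C]$, the instance is:

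| Type | $H$ also reveals | Teacher $W$ | Truth $F^0$ |
|---|---|---|---|
| exact | $z$ | $w(z)$ | $2w(z)-\bar w(C(z))$ |
| blurred | $C(z)$ | $w(z)$ | $\bar w(C(z))$ |
| $j\in\{1,2,3\}$ | $z$ | $w(z^{(j)})$ | $w(z^{(j)})$ |

The truth $F^0$ is realizable. It is admissible because $F^0-W$ cancels between the exact and blurred inputs with the same $z$. Its group totals are within $1/(24N)$ of the teacher's, so they are at least $1/5$. The $\chi^2$ bound on KL divergence shows that both the misfit and $d(F^0,W)$ are at most $N^{-2}\le\delta$.

By Pinsker's inequality, the regret hypothesis implies

$$\mathbb E\big|G[1]-W[1]\big|\le\sqrt{\frac{\eta_0+N^{-2}}2}+\frac1{24N}<\frac1{960}. \tag{9}$$

In part 2, this expectation includes the training randomness.

Write $G(z)$ and $G(C)$ for the student's predictions on exact and blurred inputs.

**The second step: admissible perturbations.** Fix $j$ and functions $\sigma_i:\mathcal Z\to\{\pm1\}$ for $i\in B_j$. Let

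$$r_i=\sigma_i-\mathbb E_\mu[\sigma_i\mid z_j],\qquad\bar r=\frac1{n_j}\sum_{i\in B_j}r_i.$$

Obtain $F$ from $F^0$ as follows.

- On exact inputs, add $r_i/(20n_j)$ to each class $i\in B_j$, and subtract $\bar r/20$ from the total of $B_{j+1}$.
- On inputs of type $j$, add $\mathbb E_\mu[\bar r\mid z_{j+1}]/20$ to the total of $B_{j+1}$, and subtract it from the total of $B_{j+2}$.

An entry in a group of size $n$ changes by at most $1/(10n)$, so $F$ is a positive, realizable ground truth. We check admissibility group by group.

- On $B_j$, we have $\mathbb E_\mu[r_i\mid z_j]=0$.
- On $B_{j+1}$, the teacher's value is the same function of $z_{j+1}$ for both types, and the two changes cancel in expectation given $z_{j+1}$.
- On $B_{j+2}$, the change has mean zero and occurs only on type $j$, where the teacher's value is constant.

Lemma A.1 now gives

$$\sum_{i\in B_j}\big|\mathbb E_\mu[r_i\,\varphi(G_i(z))]\big|\le100n_j\big(\mathrm{MCE}_F(G)+\mathrm{MCE}_{F^0}(G)\big). \tag{10}$$

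For a second kind of perturbation, fix signs $\rho_i(C)$ for $i\in B_1$. Add $\rho_i(C(z))/(20n_1)$ to class $i$ on blurred inputs, and subtract it on exact inputs. In both cases, compensate in the total of $B_2$. The changes cancel for each $z$, so the resulting $F$ is admissible. It is also positive and realizable. Lemma A.1 gives

$$\sum_{i\in B_1}\Big|\mathbb E_\mu\Big[\rho_i(C(z))\big(\varphi(G_i(C(z)))-\varphi(G_i(z))\big)\Big]\Big|\le100n_1\big(\mathrm{MCE}_F(G)+\mathrm{MCE}_{F^0}(G)\big). \tag{11}$$

For monotone $\varphi$, both (10) and (11) hold with $\mathrm{MCE}^{\mathrm{mon}}$.

Let $g_j(z_j)$ be a most likely value of $G(z)[j]$ given $z_j$. Call $z$ *good* if

$$G(z)[j]=g_j(z_j)\ \text{ for }j=1,2,3,\qquad\text{and}\qquad G(z)[1]=G(C(z))[1].$$

Call it *bad* otherwise. Good points have two properties:

$$g_1(x)+g_2(y)+g_3(-x-y)=1\quad\text{if }(x,y)\text{ is good}, \tag{12}$$

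$$g_1(x)=g_1(x+1)\quad\text{if }(x,y),(x+1,y)\text{ are good and form a cell}. \tag{13}$$

**The third step: proof of part 1.** Let $\mu$ be uniform on $\{0,\dots,N-1\}^2$, with cells $\{(2a,y),(2a+1,y)\}$. Let $\tau$ be the supremum of $\mathrm{MCE}_F(G)$ over admissible, realizable $F$.

*Few points are bad.* Let $\varphi$ assign independent uniform signs to the finitely many values taken by the student's coordinates. In (10), choose $\sigma_i(z)=\varphi(G_i(z))$. If $z'$ is a conditionally independent copy of $z$ given $z_j$, then

$$\mathbb E_\mu[r_i\sigma_i]=\mathbb E_\mu\mathrm{Var}(\sigma_i\mid z_j)=2\,\mathbb P(\sigma_i(z)\ne\sigma_i(z')).$$

Averaging over $\varphi$ gives

$$\sum_{i\in B_j}\mathbb P(G_i(z)\ne G_i(z'))\le200n_j\tau.$$

The largest atom of a distribution is at least its collision probability. With a union bound, this gives $\mathbb P(G(z)[j]\ne g_j(z_j))\le200n_j\tau$.

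Similarly, choose $\rho_i(C)=\varphi(G_i(C))$ in (11) and average over $\varphi$. This gives $\mathbb P(G(z)[1]\ne G(C(z))[1])\le200n_1\tau$. The fraction $\beta$ of bad points therefore satisfies

$$\beta\le300k\tau. \tag{14}$$

*The linearity test.* Suppose that $\beta<1/24$, and fix an integer $1\le s\le N/2$. If $(x+s,y)$ and $(x,y+s)$ are both good, then (12) gives

$$g_1(x+s)-g_1(x)=g_2(y+s)-g_2(y).$$

This equality fails for at most $2\beta N^2$ pairs with $0\le x,y<N-s$. Choose the value of $y$ with the fewest failures. We obtain a number $\Delta_s$ such that

$$g_1(x+s)-g_1(x)=\Delta_s\quad\text{for all but at most }4\beta N\text{ values }0\le x<N-s. \tag{15}$$

Let $s\le N/4$. Since $12\beta N<N/2\le N-2s$, there is an $x<N-2s$ such that (15) holds at $x$ and at $x+s$ with step $s$, and at $x$ with step $2s$. Hence $\Delta_{2s}=2\Delta_s$.

By (13), each even $x$ with $g_1(x)\ne g_1(x+1)$ accounts for at least $N$ bad points. There are thus at most $\beta N$ such $x$. Since $5\beta N<N/2$, (15) forces $\Delta_1=0$. Doubling gives $\Delta_{N/2}=0$.

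Now pair $(x,y)$ with $(x+N/2,y)$ for $x<N/2$. At least $N^2/2-5\beta N^2\ge N^2/4$ of these disjoint pairs consist of two good points with equal values of $g_1$. On each such pair, $G[1]$ is constant while $W[1]$ changes by $1/48$. Therefore

$$\mathbb E\big|G[1]-W[1]\big|\ge\frac15\cdot\frac14\cdot\frac1{48}=\frac1{960},$$

contradicting (9). So $\beta\ge1/24$, and (14) gives $\tau\ge1/(7200k)$. Only finitely many ground truths were used, so one of them attains this bound.

**The final step: proof of part 2.** Take

$$\mathcal Z=\{(0,0)\}\cup\{(s,0),(0,s),(s,s):s=1,2,4,\dots,N\},$$

with $\{(0,0),(1,0)\}$ as the only cell of size two. Let $\mu$ put mass $1/4$ on each of $(0,0)$ and $(N,0)$, and spread the remaining half uniformly over $\mathcal Z$. Every point has mass at least

$$\mu_0=\frac1{6\log_2N+8}.$$

Suppose all points are good, and put $\Delta_s=g_1(s)-g_1(0)$. Applying (12) to $(s,0)$ and $(0,s)$ gives $\Delta_s=g_2(s)-g_2(0)$. Applying it to $(2s,0)$ and $(s,s)$ then gives $\Delta_{2s}=2\Delta_s$. By (13), $\Delta_1=0$, and so $\Delta_N=0$. The two heavy points then force

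$$\mathbb E\big|G[1]-W[1]\big|\ge\frac15\cdot\frac14\cdot\frac1{24}=\frac1{480}.$$

By (9) and Markov's inequality, the trained student has a bad point with probability at least $1/2$.

Draw a ground truth $F$ independently of training. Choose uniformly among the three perturbations in (10) and the one in (11). Use independent uniform signs $\sigma(z)$ or $\rho(C)$, shared by all classes. Recall that $\mathbb E|\sum_l\epsilon_la_l|\ge\max_l|a_l|$ for independent uniform signs $\epsilon_l$. For a student with a bad point, one of two cases holds.

- Some $G_i$ with $i\in B_j$ takes two values on a level set of $z_j$. Let $\varphi$ be a threshold indicator separating them. Then
$$\mathbb E_\mu[r_i\varphi(G_i)]=\sum_z\sigma(z)\mu(z)\big(\varphi(G_i(z))-\mathbb E_\mu[\varphi(G_i)\mid z_j]\big),$$
and some coefficient has absolute value at least $\mu_0/2$.

- We have $G_i(z)\ne G_i(C(z))$ for some $z$ and some $i\in B_1$. Let $\varphi$ be a monotone indicator equal to one at $G_i(C(z))$ and zero at $G_i(z)$. The coefficient of $\rho(C(z))$ in (11) is then at least $\mu_0$.

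In either case, (10) or (11) gives

$$\mathbb E_F\big[\mathrm{MCE}^{\mathrm{mon}}_F(G)+\mathrm{MCE}^{\mathrm{mon}}_{F^0}(G)\big]\ge\frac{\mu_0}{400k}.$$

Averaging over training, some fixed ground truth has expected error at least $\mu_0/(1600k)$. Since $\log N=O(\log(2/\delta))$, the claim follows. ∎

### A.7 Proof of Theorem 5.2

Let $S=F_{sw}$ and $b=\alpha/k$. For a shift $\theta\in[0,b)$, let $Q(s)$ be the unique point of $\theta+b\mathbb Z$ in $(s+b,s+2b]$. For uniform $\theta$, the probability that $Q(s)\ne Q(w)$ is at most $|s-w|/b$. We can therefore fix $\theta$, without using labels, so that

$$\mathbb P\big(\exists i:\ Q(S_i)\ne Q(W_i)\big)\le\frac{\mathbb E\|S-W\|_1}b\le\frac{\sqrt{2\delta}}b=\sqrt2\,\alpha.$$

Choose a class $l$ with $\mathbb EW_l\le1/k$. For a probability vector $s$, define

$$\Phi_i(s)=\frac{Q(s_i)}{1+2\alpha}\quad(i\ne l),\qquad\Phi_l(s)=1-\sum_{i\ne l}\Phi_i(s).$$

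Since $\sum_{i\ne l}Q(s_i)\le1-s_l+2\alpha-2b$, every coordinate satisfies $\Phi_i(s)\ge(s_i+b)/(1+2\alpha)$. Hence $\Phi(s)$ is a probability vector and $\|\Phi(s)-s\|_1\le4\alpha$. Take $G=\Phi(S)$.

Let $F$ be admissible. For $i\ne l$, the coordinate $\Phi_i(W)$ is a function of $W_i$. Since $\mathbb EF_l=\mathbb EW_l$, equation (2) gives

$$\mathrm{MCE}_F(\Phi(W))\le4\alpha+\mathbb E|F_l-W_l|\le4\alpha+2/k.$$

By Lemma A.2, $\mathrm{MCE}_F(G)\le2/k+(4+4\sqrt2)\alpha\le2/k+10\alpha$.

Finally, Lemma A.3 with $m=1/b$ bounds the regret by $\log(1+2\alpha)+2k\delta/\alpha+\alpha/2\le4\alpha$. ∎

### A.8 Proof of Theorem 5.3

We identify a binary prediction with its first coordinate.

**Lower bound.** Let $W$ be uniform on $[1/4,3/4]$, and let $\xi$ be an independent uniform sign. Put $t=\sqrt\delta/3$, $X=(W,\xi)$ and $H=W+t\xi$. Since $H\in[1/5,4/5]$, the misfit is at most $d(W,H)\le25t^2/4\le\delta$.

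Because $\eta\le\eta_0$, we can choose an integer multiple $\omega$ of $4\pi$ with

$$\frac1{20\sqrt\eta}\le\omega\le\frac1{10\sqrt\eta}.$$

Let $\rho(w)=\frac14\sin(\omega w)$ on $[1/4,3/4]$, and $\rho=0$ elsewhere. This function is $\omega/4$-Lipschitz, and $F=W+\xi\rho(W)$ is admissible. The density of $H$ is at least one on its support, so

$$\big|\mathbb E[\xi\rho(W)\mid H]\big|\le|\rho(H-t)-\rho(H+t)|\le\omega t/2.$$

Expanding the cosine also gives

$$\mathbb E[\xi\rho(W)\cos(\omega H)]=-\tfrac18\sin(\omega t).$$

If $\mathrm{Reg}(G)\le\eta$, then $d(W,G)\le\eta$, and hence $\mathbb E|G-H|\le\sqrt{\eta/2}+t\le1.05\sqrt\eta$. Since $\omega t\le1/30$,

$$\big|\mathbb E[\xi\rho(W)\cos(\omega G)]\big|\ge\tfrac18\sin(\omega t)-\frac{\omega t}2\,\omega\,\mathbb E|G-H|\ge0.07\,\omega t.$$

Lemma A.1, applied to $F$ and $W$, gives $\mathrm{Cal}(G)\ge0.035\,\omega t\ge\sqrt{\delta/\eta}\,/1800$.

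**Upper bound.** Let $S=F_{sw}$, $\alpha=\sqrt{\eta/2}$ and $\vartheta(w)=\arcsin\sqrt w$. Comparing an arc of the unit circle with its chord gives

$$|\vartheta(W)-\vartheta(S)|\le2\sqrt{\mathrm{KL}(W\|S)}.$$

Partition $[0,1]$ into bins using a grid of spacing $\alpha$ in the coordinate $\vartheta$. By averaging, some shift of the grid places $S$ and $W$ in different bins with probability at most $2\sqrt\delta/\alpha$. Fix that shift.

Let $\nu(s)$ be the mean of $W$ given that $W$ lies in the bin containing $s$. If that event is null, use any point of the bin. Set

$$G=(1-2\sqrt\delta)\,\nu(S)+\sqrt\delta,\qquad G'=(1-2\sqrt\delta)\,\nu(W)+\sqrt\delta.$$

For admissible $F$, the prediction $\nu(W)$ is calibrated, so $\mathrm{MCE}_F(G')\le2\sqrt\delta$. Lemma A.2 gives

$$\mathrm{Cal}(G)\le2\sqrt\delta+8\sqrt\delta/\alpha\le15\sqrt{\delta/\eta}.$$

The excess log loss of $\nu(W)$ over $W$ is $d(W,\nu(W))$. On a bin with endpoints $a\le b$ and mean $\nu$, the variance of $W$ is at most $(\nu-a)(b-\nu)$. The conditional expected KL divergence is therefore at most

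$$\frac{(\nu-a)(b-\nu)}{\nu(1-\nu)}=1-\frac{ab}\nu-\frac{(1-a)(1-b)}{1-\nu}\le1-\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^2,$$

by Cauchy–Schwarz. The right side equals $\sin^2(\vartheta(b)-\vartheta(a))\le\alpha^2$.

Passing from $\nu(W)$ to $G'$ costs at most $-\log(1-2\sqrt\delta)\le4\sqrt\delta$. Passing from $G'$ to $G$ costs at most $\frac12\log(1/\delta)$ when the bins differ, and nothing otherwise. Thus

$$\mathrm{Reg}(G)\le\frac\eta2+4\sqrt\delta+\frac{\sqrt\delta}\alpha\log\frac1\delta.$$

The hypotheses give $\alpha\ge\delta^{1/8}/\sqrt2$ and $\delta\le10^{-24}$. The last two terms therefore sum to at most $\delta^{1/4}/2\le\eta/2$, and $\mathrm{Reg}(G)\le\eta$. ∎
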